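\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Open Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gaps}{\boldsymbol{\Delta}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\newcommand{\Reg}{\mathcal{R}^{\lambda}_T}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ol}{o_\lambda(1)}
\newcommand{\oT}{o_T(1)}

\title{Fractional Powers of the Switching Cost:\\
Tight Bounds for Stochastically Constrained Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

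\begin{document}
\maketitle

\begin{abstract}
We consider bandits with switching cost $\lambda$ in the stochastically constrained regime, where the gaps are fixed and an oblivious adversary moves a baseline shared by all arms. The best-of-both-worlds algorithm of Amir, Azov, Koren and Livni has regret $O(\lambda\log T/\Delta^2)$ in this regime. We determine how far the coefficient of $\log T$ can be lowered as $\lambda\to\infty$. For two arms with gap $\Delta$, the optimal coefficient is
\[
(1+o(1))\,(2\lambda)^{1-1/n}\left(\frac{\Delta}{\kl(n\Delta,1-\Delta)}\right)^{1/n},
\qquad n=\lfloor 1/\Delta\rfloor .
\]
The switching cost thus enters with a fractional exponent, which jumps whenever $1/\Delta$ crosses an integer. We prove the lower bound and a matching upper bound, with the exact leading constant, for any number of arms. If $O(T^{2/3})$ adversarial regret is also required, the optimal coefficient for $\Delta\le 1/2$ and large $\lambda$ becomes $\Theta(\lambda/\Delta)$. Hence no algorithm is within a constant factor of optimal in both worlds.
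\end{abstract}

\section{Introduction}

In a multi-armed bandit problem with switching costs, a learner picks one of $K$ arms in each of $T$ rounds. It sees the loss of that arm only, and it pays $\lambda$ whenever it changes arms. The effect of this charge depends on how the losses are generated. For i.i.d.\ losses it is negligible: Agrawal, Hegde and Teneketzis \cite{aht} attain the Lai--Robbins bound \cite{lr} with $o(\log T)$ switches, so the coefficient of $\log T$ does not depend on $\lambda$. For adversarial losses it raises the minimax regret from $\sqrt T$ to $\tilde\Theta(T^{2/3})$ \cite{adt,ddkp}. Gan \cite{gan} recently determined the logarithmic factor in this rate.

Between the two lies the \emph{stochastically constrained} regime \cite{wl,zs}, in which the mean losses drift arbitrarily while their differences stay fixed. Long runs on one arm are hard to interpret here, since a change in the observed loss may come from the arm or from the drift. Rouyer, Seldin and Cesa-Bianchi \cite{rsc} obtained regret of order $T^{1/3}$ in this regime, and asked whether logarithmic regret is possible even without an adversarial guarantee. Amir, Azov, Koren and Livni \cite{aakl} showed that it is. For two arms with gap $\Delta$, their algorithm has regret $O(\lambda\log T/\Delta^2)$, along with $O(\lambda^{1/3}T^{2/3})$ adversarial regret.

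Amir et al.\ also proved a lower bound for $\lambda=1$. For a fixed gap it is of order $1/(\Delta^2\log^3T)$, so it does not constrain the coefficient of $\log T$. That coefficient might be independent of $\lambda$, as for i.i.d.\ losses, or linear in $\lambda$, as in their upper bound.

We show that neither is the case. For two arms the optimal coefficient grows as $\lambda^{1-1/\lfloor 1/\Delta\rfloor}$. It is bounded for $\Delta>\frac12$, grows as $\lambda^{1/2}$ for $\frac13<\Delta\le\frac12$, grows as $\lambda^{2/3}$ for $\frac14<\Delta\le\frac13$, and so on. We find the exponent and the leading constant for all $K$ and all gaps. We then determine the price of adding an adversarial guarantee. For large $\lambda$, the best-of-both-worlds bound of \cite{aakl} can be improved by a factor of order $1/\Delta$, and by no more.

Phase transitions of another kind, in the minimax exponent of $T$ under a hard switching budget, were found for i.i.d.\ losses by Simchi-Levi and Xu \cite{slx}. The sample complexity of identifying the best arm under a common drift is studied in \cite{zierahn}.

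\section{Setup and Background}

In round $t\in[T]$ the learner chooses $I_t\in[K]$ and observes $\ell_{t,I_t}$, where $\ell_t\in[0,1]^K$. The number of switches is $\cS_T=\sum_{t=2}^T\ind\{I_t\ne I_{t-1}\}$. The learner knows $K$, $T$ and $\lambda$, and we assume $\lambda\ge3$ and $T\ge\lambda K$. Logarithms are natural, and $\kl(p,q)$ is the Kullback--Leibler divergence between Bernoulli laws with means $p$ and $q$.

\paragraph{Adversarial regime:}
The losses form an arbitrary sequence, fixed before the game. The regret is $\E[\sum_t\ell_{t,I_t}+\lambda\cS_T]-\min_i\sum_t\ell_{t,i}$.

\paragraph{Stochastically constrained regime:}
A \emph{gap vector} $\gaps\in[0,1)^K$ has exactly one zero entry, at the best arm $i^\star$. Its smallest positive entry is $\Dmin$ and its largest entry is $\Dmax$. We put $h=1-\Dmax$. An \emph{instance} with gaps $\gaps$ is a sequence of independent random vectors $\ell_t$, whose laws are fixed before the game, such that
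\[
\E[\ell_{t,i}]=b_t+\Delta_i\qquad\text{for all }t,i .
\]
The \emph{baseline} $b_t$ is arbitrary, and it necessarily lies in $[0,h]$. The regret of an algorithm $A$ is
\[
\Reg(A,\gaps)=\sup\ \E\Big[\sum_{t=1}^T\Delta_{I_t}+\lambda\cS_T\Big],
\]
where the supremum is over instances with gaps $\gaps$. By averaging, it also covers random baselines drawn before the game. The lower bound of \cite{aakl} is proved in this oblivious model. Their definition further allows the losses to react to past actions, and we return to that variant in Section~\ref{sec:discussion}.

As in \cite{lr}, we call $A$ \emph{consistent} if $\Reg(A,\gaps)\le T^{o(1)}$ for every gap vector. For a given algorithm, this property does not depend on the value of $\lambda$ in the objective.

We write $\oT$ for a term that vanishes as $T\to\infty$ with $\lambda$ and $\gaps$ fixed. We write $\ol$ for a term that vanishes as $\lambda\to\infty$ with $\gaps$ fixed. Neither depends on the instance. Unless stated otherwise, implied constants may depend on the quantities held fixed.

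\subsection{Best of both worlds with switching costs}

We use the following guarantee, in which the constants are universal. By \cite[Theorem 1]{aakl}, a single algorithm has adversarial regret $O((\lambda K)^{1/3}T^{2/3})$ and satisfies
\begin{equation}\label{eq:aakl}
\Reg(A,\gaps)=O\Big(\frac{\lambda\log T}{\Dmin}\sum_{i\ne i^\star}\frac1{\Delta_i}\Big).
\end{equation}
We call it the \emph{fallback}. When it is started in mid-game, we run it with horizon $T$ and truncate. Both bounds persist, as one sees by appending zero losses or by extending the instance.

\section{Main results}

Define
\[
n=1+\lfloor h/\Dmin\rfloor,
\qquad
\cC=\{i\ne i^\star:(n-1)\Delta_i\le h\}.
\]
Thus $n$ is the number of steps of size $\Dmin$ needed to leave $[0,h]$ from $0$. We call the arms in $\cC$ \emph{critical}. For a word $u=(u_1,\dots,u_k)$ of arms, let $\Delta(u)=\sum_l\Delta_{u_l}$. A word over $\cC$ has $\Delta(u)\le h$ if its length is less than $n$, and $h<\Delta(u)\le1$ if its length is $n$. Let
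\begin{equation}\label{eq:gamma}
\Gamma=\sup\Big\{\sum_{i\in\cC}\phi_i\ :\ \phi\in(0,\infty)^{\cC},\quad
\prod_{l=1}^n\phi_{u_l}\le\frac{\Delta_{u_1}}{\kl(\Delta(u),h)}\ \text{ for all }u\in\cC^n\Big\}.
\end{equation}
The constant words bound each $\phi_i$, so $0<\Gamma<\infty$. If all critical arms have the same gap $\Delta$, then $\Gamma=|\cC|\,(\Delta/\kl(n\Delta,h))^{1/n}$. For two arms, $h=1-\Delta$ and $n=\lfloor1/\Delta\rfloor$.

\begin{theorem}\label{thm:upper}
Let $A$ be Algorithm~\ref{alg:main}, which is not given the gaps. For all fixed $\lambda$ and $\gaps$ it has regret $O(\log T)$, and
\[
\limsup_{T\to\infty}\frac{\Reg(A,\gaps)}{\log T}\le(1+\ol)\,\Gamma\,(2\lambda)^{1-1/n}.
\]
\end{theorem}

For fixed gaps this improves on \eqref{eq:aakl} by a factor of order $\lambda^{1/n}$. Our main lower bound shows that neither the exponent nor the constant can be improved.

\begin{theorem}\label{thm:lower}
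For every gap vector $\gaps$ and every consistent algorithm $A$,
\[
\liminf_{T\to\infty}\frac{\Reg(A,\gaps)}{\log T}\ge(1-\ol)\,\Gamma\,(2\lambda)^{1-1/n},
\]
where the $\ol$ term does not depend on $A$. The bound holds for Bernoulli losses whose baseline is driven by a finite Markov chain that depends only on $\gaps$ and $\lambda$.
\end{theorem}

No adversarial guarantee is assumed here. The theorem also bounds the number of switches, whatever they cost. In particular, when $n\ge2$, logarithmic regret requires $\Omega(\log T)$ switches.

\begin{corollary}\label{cor:switches}
Let $n\ge2$. Suppose that, for all large $T$ and all instances with gaps $\gaps$, a consistent algorithm has $\E\sum_t\Delta_{I_t}\le r\log T$ and $\E\cS_T\le s\log T$. Then $s=\Omega\big((1+r)^{-1/(n-1)}\big)$. For large $r$ this is attained up to a factor depending only on $\gaps$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $r+\lambda s\ge\Gamma\lambda^{1-1/n}$ for all $\lambda\ge\lambda_0(\gaps)$. Taking $\lambda=\max\{\lambda_0,(2r/\Gamma)^{n/(n-1)}\}$ yields $s\ge\frac12\Gamma\lambda^{-1/n}$. Conversely, Theorem~\ref{thm:upper} gives $r=O(\lambda^{1-1/n})$ and $s=O(\lambda^{-1/n})$.
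\end{proof}

Finally, we add the adversarial requirement.

\begin{theorem}\label{thm:bobw}
Let $\beta\in[2/3,1]$ and $H=\sum_{i\ne i^\star}1/\Delta_i$.
\begin{itemize}
\item[(a)] Every algorithm $A$ with adversarial regret $O(T^\beta)$ satisfies, for every $\gaps$,
\[
\liminf_{T\to\infty}\frac{\Reg(A,\gaps)}{\log T}\ge\frac h{16}(1-\beta)\lambda H .
\]
\item[(b)] There is a consistent algorithm $A$ with adversarial regret $O(T^\beta+(\lambda K)^{1/3}T^{2/3})$, with a universal constant, such that for every $\gaps$ and all $\lambda\ge\lambda_0(\gaps)$,
\[
\limsup_{T\to\infty}\frac{\Reg(A,\gaps)}{\log T}\le(1+\ol)\,\Gamma\,(2\lambda)^{1-1/n}+9(1-\beta)\lambda H .
\]
\end{itemize}
\end{theorem}

Suppose that $\Dmax\le\frac12$ and $\lambda$ is large. Among consistent algorithms with adversarial regret $O(T^\beta)$, the best coefficient of $\log T$ is then
\[
\Theta\big(\Gamma\lambda^{1-1/n}+(1-\beta)\lambda H\big),
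\]
with universal constants. At $\beta=2/3$ this is $\Theta(\lambda H)$. So the factor $1/\Dmin$ in \eqref{eq:aakl} can be removed for large $\lambda$, and the remaining factors cannot. The adversarial guarantee costs a factor of order $\lambda^{1/n}$ over Theorem~\ref{thm:upper}.

\section{Algorithm}

To see where the exponent comes from, take two arms. Suppose that the mean loss of the better arm is holding at level $x$ and the learner switches. It then sees level $x+\Delta$ for as long as the baseline holds. This is strong evidence, unless the baseline often holds at $x+\Delta$ for a similar time on its own. In that case the learner can wait on the better arm, at no cost, until the baseline reaches $x+\Delta$, and switch then.

This climb ends after $n$ steps. Level $n\Delta$ exceeds $h$, so only noise can imitate it, and noise does so for $O(1)$ rounds. At the bottom, the learner can afford visits of about $\lambda$ rounds. The holding times therefore fall from $\lambda$ to $1$ in $n$ steps, and some step has ratio at least $\lambda^{1/n}$. A visit at that step buys $\lambda^{1/n}$ nats of evidence at a cost of order $\lambda$.

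An arbitrary baseline need not have holding times, so we implement this idea by a randomized test. Set
\[
\gamma=(\log\lambda)^{-1/2},\qquad m=\lceil\log^3\lambda\rceil,\qquad L=\lceil\lambda^2\rceil,\qquad\alpha=L^{-2}.
\]
A \emph{block} consists of $m$ consecutive rounds, and a \emph{slot} of $L^2$ consecutive blocks. Inside the test, each observed loss $\ell$ is replaced by a Bernoulli$(\ell)$ bit drawn with fresh randomness. A block is \emph{$\theta$-high} if its bits have average at least $\theta$.

A \emph{probe} of order $j$ is a list $F=(\theta_l,\kappa_l)_{l\le j}$ of thresholds and rates. Let $\cF$ be the finite set of probes with $1\le j\le\lambda$ and all parameters in the grid $\{1/L,2/L,\dots,L\}$. Algorithm~\ref{alg:probe} runs a probe in one slot. Its output is an e-value \cite{vw} against the hypothesis that arm $i$ is at least as good as arm $a$. Summing exponential weights over run lengths is an idea borrowed from the Shiryaev--Roberts statistic \cite{roberts}. Here several such sums are nested.

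\begin{algorithm}[ht]
\caption{Running probe $F=(\theta_l,\kappa_l)_{l\le j}$ on arm $i$, with home arm $a$}\label{alg:probe}
\begin{algorithmic}[1]
\State Draw a pattern $(r_1,\dots,r_d)\in\{0,\dots,L\}^d$ of depth $d\in\{j-1,j\}$ with probability
\[
z_F\,\alpha^d\exp(\kappa_1r_1+\dots+\kappa_dr_d),
\]
where $z_F$ normalizes over both depths.
\State Play $a$ for $r_1+\dots+r_d$ blocks. The pattern \emph{matches} if the first $r_1$ blocks are $\theta_1$-high, the next $r_2$ are $\theta_2$-high, and so on.
\If{the pattern does not match} set $E=1$.
\ElsIf{$d=j$} set $E=1/2$.
\Else
\State Play $i$ until a block is not $\theta_j$-high or $L$ blocks have been played.
\State Set $E=\frac\alpha2e^{\kappa_jR}$, where $R$ is the number of these blocks that were $\theta_j$-high.
\EndIf
\State Play $a$ for the rest of the slot and return $E$.
\end{algorithmic}
\end{algorithm}

Put $z=\min_{F\in\cF}z_F>0$. A run that plays $i$ for $N$ rounds has \emph{cost} $2\lambda\ind\{N>0\}+\Delta_iN$.

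Algorithm~\ref{alg:main} guesses the best arm and then verifies the guess, in the spirit of \cite{karnin}. The best probe depends on the baseline, which may change over time. We select it with Drucker's random windows \cite{drucker}. To draw a \emph{dyadic window} from $2^J$ consecutive units of time, choose $l\in[J]$ uniformly, cut the units into consecutive intervals of $2^l$ units, and choose one interval uniformly.

\begin{algorithm}[ht]
\caption{Wait, Then Switch}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Guess.} Play uniformly random arms for $t_0=\lceil\sqrt{\log T}\rceil$ rounds. Set
\[
\hat\mu_i=\frac K{t_0}\sum_{t\le t_0}\ell_{t,i}\ind\{I_t=i\},\qquad
a=\arg\min_i\hat\mu_i,\qquad \hat\Delta_i=\hat\mu_i-\hat\mu_a .
\]
From now on, play $a$ whenever no probe is running.
\State Draw a dyadic window from the next $2^J$ units, where $J=\lceil\log\log T\rceil$ and a unit is $\lceil\log^2T\rceil$ slots.
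\State \textbf{Select.} In the first half of the window, run every $F\in\cF$ on every $i\ne a$ exactly $t_0$ times, in distinct uniformly random slots. Let $\hat g(F,i)$ be the average of $\log E$, and let $\hat c(F,i)$ be the average cost, computed with $\hat\Delta_i$.
\State For each $i\ne a$, let $F_i$ minimize $\hat c(F,i)/\hat g(F,i)$ subject to $\hat g(F,i)\ge z/2$. If some $F_i$ does not exist, move to the fallback.
\State \textbf{Verify.} In the second half, run each $F_i$ on $i$ exactly $M_i=\lceil(1+\gamma)\log T/\hat g(F_i,i)\rceil$ times, in distinct uniformly random slots.
\State If for every $i\ne a$ the product of these $M_i$ outputs is at least $T$, \textbf{accept} $a$ and play it until the end. Otherwise move to the fallback.
\end{algorithmic}
\end{algorithm}

If $T$ is below a threshold $T_0(K,\lambda)$, we run the fallback from the start. We choose the threshold so that above it all the steps fit in the horizon and enough slots are available.

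\section{Proofs}

\subsection{Technical Preliminaries}

We use two known facts.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
Let $\bar Y$ be the average of $m$ independent variables in $[0,1]$. Each of the events $\bar Y\ge\E\bar Y+\gamma$ and $\bar Y\le\E\bar Y-\gamma$ has probability at most $e^{-2m\gamma^2}$. If $\E\bar Y\le h<\theta<1$, then $\Pr(\bar Y\ge\theta)\le e^{-m\,\kl(\theta,h)}$.
\end{lemma}

\begin{lemma}[Drucker \cite{drucker}, in the form given by Qiao and Valiant \cite{qv}]\label{lem:window}
Attach a fixed number in $[0,1]$ to each of $2^J$ units. The averages $x'$ and $x''$ over the two halves of a dyadic window satisfy $\E(x'-x'')^2\le1/J$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix an instance, a slot, two arms $a\neq i$, and a probe $F$ of order $j$. Set $\theta_0=0$. Let $P^a_l(s,r)$ be the probability that blocks $s+1,\dots,s+r$ of the slot are all $\theta_l$-high when played on $a$, and define $P^i_l(s,r)$ likewise. By independence, both are products over blocks. Define
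\begin{equation}\label{eq:w}
w_0(s)=\ind\{s=0\},\qquad
w_l(s)=\alpha\sum_{r=0}^{\min\{L,s\}}w_{l-1}(s-r)\,e^{\kappa_lr}P^a_l(s-r,r),\qquad
q_l=\sum_sw_l(s).
\end{equation}
For $d\in\{j-1,j\}$, the probability of drawing and matching a pattern of depth $d$ and total length $s$ is $z_Fw_d(s)$.

\begin{lemma}\label{lem:valid}
If $\Delta_i\le\Delta_a$, the output of Algorithm~\ref{alg:probe} satisfies $\E[E]\le1$.
\end{lemma}

\begin{proof}
The bits of arm $a$ stochastically dominate those of arm $i$, so $P^i_j\le P^a_j$. After a match of depth $j-1$ and length $s$, we have $\Pr(R=r)\le\Pr(R\ge r)=P^i_j(s,r)$. Matches of depth $j-1$ therefore contribute at most
\[
z_F\sum_sw_{j-1}(s)\,\frac\alpha2\sum_{r=0}^Le^{\kappa_jr}P^a_j(s,r)=\frac{z_Fq_j}2
\]
to $\E[E]$. Matches of depth $j$ contribute $z_Fq_j/2$. The remaining outcomes contribute $1-z_F(q_{j-1}+q_j)$.
\end{proof}

Now let $a=i^\star$ and fix a nonempty set of slots. Let $g(F,i)$ and $c(F,i)$ be the expectations of $\log E$ and of the cost when $F$ is run on $i$ in a uniformly random slot of the set. The \emph{price} of evidence against arm $i$ is
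\[
\pi_i=\min\{c(F,i)/g(F,i):F\in\cF,\ g(F,i)\ge z\},
\]
with $\min\emptyset=\infty$. Prices are positive, because $E>1$ requires playing $i$. The next lemma makes the climbing argument precise. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:ladder}
Fix $\eta>0$ and a word $u$ of $k$ suboptimal arms with $h<\Delta(u)\le1$. Let $\lambda$ be large, and let $\psi\in[\eta,1/\eta]^k$ satisfy $\prod_l\psi_l=\Delta_{u_1}/\kl(\Delta(u),h)$. Then some $j\in[k]$ has
\[
\pi_{u_j}\le(1+\ol)\,\psi_j\,(2\lambda)^{1-1/k}.
\]
This holds uniformly in $\psi$, the instance and the set of slots.
\end{lemma}

\begin{lemma}\label{lem:price}
Uniformly in the instance and the set of slots, $\sum_{i\ne i^\star}\pi_i\le(1+\ol)\,\Gamma\,(2\lambda)^{1-1/n}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:ladder}, with equal $\psi_l$, to the word made of $n_i=1+\lfloor h/\Delta_i\rfloor$ copies of $i$. This gives $\pi_i=O(\lambda^{1-1/n_i})$. Non-critical arms have $n_i<n$, so their prices are of lower order. For critical arms, $\phi_i=\pi_i/(2\lambda)^{1-1/n}$ is at most a constant $C$.

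Fix $\delta>0$, and suppose that $\phi/(1+\delta)$ violates the constraint of a word $u$ in \eqref{eq:gamma}. Then, for some $\zeta>1+\delta$, the numbers $\psi_l=\phi_{u_l}/\zeta$ have product $\Delta_{u_1}/\kl(\Delta(u),h)$. They are at most $C$ and their product is fixed, so they are also bounded below. Lemma~\ref{lem:ladder} gives $\phi_{u_j}\le(1+\ol)\phi_{u_j}/\zeta$ for some $j$, which is false for large $\lambda$. Hence $\sum_{i\in\cC}\phi_i\le(1+\delta)\Gamma$ for large $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\lambda$ and $\gaps$. In every run of a probe, $|\log E|$ and the cost are bounded by a constant. Hence $M_i=\Theta(\log T)$, and only $O(\log T)$ probes are run. The window ends within $O(\log^3T)$ rounds.

By Hoeffding's inequality, $\Pr(a\ne i^\star)\le e^{-\Omega(t_0)}$. So the rounds up to the end of the window contribute $\oT$ to the expected regret on this event. Given $a\ne i^\star$, the history before verification and the choice of slots, the verification outputs for arm $i^\star$ are independent. Each has mean at most one by Lemma~\ref{lem:valid}. By Markov's inequality a wrong arm is accepted with probability at most $1/T$, which contributes $O(1)$.

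If $a=i^\star$, the regret outside the fallback is at most $O(t_0)$ plus the cost of the verification runs, which is always $O(\log T)$. Given the past, the fallback adds $O(\log T)$ by \eqref{eq:aakl}. This proves the first claim. It also shows that an event of probability $\oT$, determined before acceptance or fallback, contributes only $o(\log T)$.

Now let $\lambda$ be large and $a=i^\star$. Define $g$, $c$ and $\pi_i$ using the slots in the second half of the window. We claim that
\begin{equation}\label{eq:conv}
\max_{F,i}\big(|\hat g(F,i)-g(F,i)|+|\hat c(F,i)-c(F,i)|\big)\to0
\end{equation}
in probability as $T\to\infty$, uniformly in the instance. First, $\hat\Delta_i\to\Delta_i$ in probability. Second, given the window, each pair $(F,i)$ receives a uniform sample of $t_0$ slots without replacement, and runs in distinct slots are independent given the assignment. The sample averages of $\log E$ and of the cost are thus unbiased for their first-half means, with variance $O(1/t_0)$. Third, apply Lemma~\ref{lem:window}, after rescaling, to the expectations of these quantities in each unit. It shows that the first-half and second-half means differ by $O(1/J)$ in mean square. Since $\cF$ is finite, \eqref{eq:conv} follows.

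So, with probability $1-\oT$, the probe attaining $\pi_i$ is eligible in line~4 and
\[
\hat c(F_i,i)/\hat g(F_i,i)\le\pi_i+\oT .
\]
The same variance bound applies to the $M_i$ verification runs, conditionally on the earlier history. With probability $1-\oT$, their values of $\log E$ sum to
\[
M_i\big(\hat g(F_i,i)+\oT\big)\ge(1+\gamma-\oT)\log T\ge\log T,
\]
and their costs sum to
\[
M_i\big(\hat c(F_i,i)+\oT\big)\le(1+\gamma)(\pi_i+\oT)\log T .
\]
On this event $a$ is accepted. Summing over $i$, and using Lemma~\ref{lem:price} and $\gamma=\ol$, completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We combine the change of measure of Lai and Robbins \cite{lr} with an idea of Dekel et al.\ \cite{ddkp}: a baseline that moves on several time scales limits the information gained per switch. Their process is a Gaussian random walk. Ours is a Markov chain whose holding time shrinks as its level rises.

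Fix a feasible $\phi$ in \eqref{eq:gamma}. It suffices to prove the bound with $\sum_i\phi_i$ in place of $\Gamma$, since $\phi$ can then be made to approach the supremum slowly as $\lambda\to\infty$. Put $\rho_i=(2\lambda)^{1/n}/\phi_i$ for $i\in\cC$.

The state space $\cX$ consists of the words over $\cC$ of length at most $n-1$, including the empty word $\varnothing$, and one more state $\top$. Each state has a level $v$ and a refresh probability $\nu$:
\[
\begin{array}{c|ccc}
x&\varnothing&\text{nonempty word }u&\top\\ \hline
v(x)&\epsilon&\Delta(u)&h\\[2pt]
\nu(x)&\lambda^{-2}&\frac{\Delta_{u_1}}{2\lambda}\prod_l\rho_{u_l}&\lambda^{-1/(2n)}
\end{array}
\]
Here $0<\epsilon<\min\{h,\Dmin\}$ is chosen below. The chain starts at $X_0=\varnothing$. From state $x$ it \emph{refreshes} with probability $\nu(x)$, and otherwise it stays put. A refresh moves it to each state other than $\varnothing$ with probability $\lambda^{-2}$, and to $\varnothing$ with the remaining probability.

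A word of length $k\ge1$ has $\nu=\Theta(\lambda^{k/n-1})$. So all refresh probabilities tend to zero, and for large $\lambda$ they are at least $\lambda^{-2}$. Every transition then has probability at least $e^{-\Lambda}$, where $\Lambda=4\log\lambda$.

Given the chain, all losses are independent Bernoulli variables. Under the law $P$, each arm $k$ has mean $v(X_t)+\Delta_k$. For $i\in\cC$, the law $Q_i$ is the same except that arm $i$ has mean $v(X_t)-\epsilon$. Thus $P$ is a mixture of instances with gaps $\gaps$. The law $Q_i$ is a mixture of instances with best arm $i$ and gaps $\Delta_k+\epsilon$ for $k\ne i$.

A visit to arm $i$ in state $x$ under $P$ will be explained, under $Q_i$, as a move of the chain to a state $x\oplus i$. We let $x\oplus i$ be the word $xi$ if $x$ is a word of length at most $n-2$, and $\top$ otherwise. Define
\[
e_i(x)=\kl\big(v(x)+\Delta_i,\ v(x\oplus i)-\epsilon\big),\qquad
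f_i(x)=-\log\big(1-\nu(x\oplus i)\big)+\Lambda\nu(x)+e_i(x).
\]
Let $D_i$ be the divergence from the law of the transcript $(I_t,\ell_{t,I_t})_{t\le T}$ under $P$ to its law under $Q_i$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:kl}
For every algorithm and every $i\in\cC$,
\[
D_i\le\Lambda\,(\E_P\cS_T+1)+\E_P\sum_{t:\,I_t=i}f_i(X_t).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Information per round.} As $\epsilon\to0$, the quantity $e_i(x)$ tends to $0$ for words of length at most $n-2$. It tends to $\kl(\Delta(xi),h)$ for words of length $n-1$, and to $\kl(h+\Delta_i,h)$ for $x=\top$. Choose $\epsilon$, depending on $\lambda$ but not on $T$, so that each $e_i(x)$ is within $\lambda^{-2}$ of its limit.

Let $\omega_i(\varnothing)=\Delta_i/(2\lambda)$, and let $\omega_i(x)=\nu(x)$ for $x\ne\varnothing$. We claim that
\begin{equation}\label{eq:f}
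f_i(x)\le(1+\ol)\,\rho_i\,\omega_i(x)\qquad\text{for all }x\in\cX .
\end{equation}
The terms $\Lambda\nu(x)$ and $\lambda^{-2}$ are negligible, because $\lambda^{-2}\le\nu(x)\le\omega_i(x)$ and $\Lambda/\rho_i\to0$. There remain three cases.
\begin{itemize}
\item If $x$ is a word of length at most $n-2$, then $\nu(x\oplus i)=\rho_i\omega_i(x)$, and this tends to zero.
\item If $x$ is a word of length $n-1$, put $u=xi$. Then $\rho_i\omega_i(x)=\Delta_{u_1}/\prod_l\phi_{u_l}$. This constant is at least $\kl(\Delta(u),h)$ by feasibility, while $\nu(\top)\to0$.
\item If $x=\top$, then $f_i(x)=O(1)$ and $\rho_i\omega_i(x)\to\infty$.
\end{itemize}
This proves \eqref{eq:f}. Together with Lemma~\ref{lem:kl}, it gives
\begin{equation}\label{eq:sumkl}
\sum_{i\in\cC}\frac{2\lambda}{\rho_i}D_i\le\ol\,\lambda(\E_P\cS_T+1)
+(1+\ol)\,\E_P\!\!\sum_{t:\,I_t\in\cC}\!\!\big(\Delta_{I_t}+2\lambda\nu(X_t)\ind\{X_t\ne\varnothing\}\big).
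\end{equation}

\emph{Charging refreshes to switches.} Call round $t$ \emph{marked} if $I_t\in\cC$, $X_t\ne\varnothing$, and the chain refreshes between $t$ and $t+1$. The expected number of marked rounds is $\E_P\sum_{t:I_t\in\cC}\nu(X_t)\ind\{X_t\ne\varnothing\}$.

The rounds with $I_t\in\cC$ form at most $\cS_T/2+1$ maximal intervals. If $t<t'$ are consecutive marked rounds in one interval, the last refresh before round $t'$ follows a round in $[t,t')$ and lands outside $\varnothing$. Each round is followed by such a refresh with conditional probability at most $|\cX|\lambda^{-2}$. Hence the expected number of marked rounds is at most
\[
\frac{\E_P\cS_T}2+1+\frac{|\cX|}{\lambda^2\Dmin}\,\E_P\sum_t\Delta_{I_t}.
\]
Substituting into \eqref{eq:sumkl}, we obtain
\begin{equation}\label{eq:final}
(2\lambda)^{1-1/n}\sum_{i\in\cC}\phi_iD_i\le(1+\ol)\big(\Reg(A,\gaps)+2\lambda\big).
\end{equation}

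\emph{Change of measure.} Fix $\lambda$, and let $G_i$ be the event that arm $i$ is played at most $T/2$ times. By consistency and Markov's inequality, $P(G_i)\to1$ and $Q_i(G_i)\le T^{-1+o(1)}$. Data processing gives
\[
D_i\ge P(G_i)\log\frac1{Q_i(G_i)}-\log2\ge(1-\oT)\log T .
\]
Dividing \eqref{eq:final} by $\log T$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bobw}}

\begin{proof}[Proof of (a)]
We may assume $\beta<1$. Let the adversarial regret be at most $CT^\beta$, and consider the deterministic instance $\ell_{t,k}=h+\Delta_k$. Charge each arm $i\ne i^\star$ with $\Delta_i$ per pull and $\lambda/2$ per switch into or out of it. The charges sum to at most the regret.

Fix $i\ne i^\star$. Let $\tau_0=\lceil CT^\beta/\Delta_i\rceil$ and $\tau_{k+1}=\tau_k+\lceil4\Delta_i\tau_k/h\rceil$. For $\tau_{k+1}\le T$, let $p$ be the probability that $i$ is not played in $(\tau_k,\tau_{k+1}]$. Modify the losses by giving arm $i$ loss zero after round $\tau_k$. This does not change $p$. On the modified sequence, the regret against arm $i$ is at least
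\[
ph(\tau_{k+1}-\tau_k)-\Delta_i\tau_k\ge(4p-1)\Delta_i\tau_k .
\]
It is also at most $CT^\beta\le\Delta_i\tau_k$, so $p\le\frac12$.

Return to the original instance. If $i$ is played in the interval, then either it is played throughout or a switch involving $i$ occurs inside the interval. For large $T$, both cases incur a charge of at least $\lambda/2$. So each interval carries an expected charge of at least $\lambda/4$. The number of intervals is
\[
\frac{(1-\beta+\oT)\log T}{\log(1+4\Delta_i/h)}\ge(1-\beta-\oT)\frac{h\log T}{4\Delta_i}.
\]
Summing over $i$ gives the claim.
\end{proof}

\begin{proof}[Proof of (b)]
We run Algorithm~\ref{alg:main} and keep monitoring the other arms after $a$ is accepted. Monitoring discarded arms goes back to \cite{bs,ac}, and dyadic comparisons around a switch are used in \cite{gan}. The update below is a proportional bet, as in \cite{kelly}.

Let $J'=\lceil\frac12\log_2\lambda\rceil$. Divide the rounds after acceptance into \emph{periods} of $B=2^{J'}m$ rounds, and note that $B/\lambda=\ol$. Give each arm $i\ne a$ a credit $W_i=T^\beta$. In each full period we check at most one arm, choosing $i$ with probability $2B/W_i$. To check $i$, draw a dyadic window from the $2^{J'}$ blocks of the period and play $i$ on a uniformly chosen half of it. In all other rounds play $a$. Let $\hat x\in[-1,1]$ be the average loss on the chosen half minus the average loss on the other half, and update
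\[
W_i\leftarrow W_i\,(1+\hat x/2).
\]
Move to the fallback once some $W_i<\sqrt T$, or once $\lceil\log^2T\rceil$ checks have been made. We enlarge $T_0$ so that $2BK\le\sqrt T$, which makes the checking probabilities sum to at most one.

\emph{Adversarial regime.} At each scale the windows partition the period, and the chosen half is uniform. Hence $\E\hat x$ is the average of $\ell_{t,i}-\ell_{t,a}$ over the period. The conditional expected increment of $W_i$ in a period is therefore the sum of $\ell_{t,i}-\ell_{t,a}$ over that period. Credits stay positive, so optional stopping gives
\[
\E\sum_{t\text{ in monitored periods}}(\ell_{t,a}-\ell_{t,i})\le T^\beta .
\]
The rounds before monitoring, the checks, and a last incomplete period add $O(\log^3T)$, with a constant depending only on $K$ and $\lambda$. After enlarging $T_0$ again, this is at most $T^{2/3}$. The fallback adds $O((\lambda K)^{1/3}T^{2/3})$.

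\emph{Stochastically constrained regime.} A wrong arm is accepted with probability at most $1/T$. If $i^\star$ is accepted, the checks and the fallback cost $O(\log^2T)$. So the algorithm is consistent.

Condition on accepting $a=i^\star$. In a check of arm $i$ we have $\E\hat x=\Delta_i$. Lemma~\ref{lem:window} controls the baseline and independence controls the noise, so
\[
\E(\hat x-\Delta_i)^2\le\frac1{J'}+\frac1{2m}.
\]
Since $\Delta_i^2<\Delta_i$, we have $\E\hat x^2\le\Delta_i$ for $\lambda\ge\lambda_0(\gaps)$. For $|y|\le\frac12$ we have $\log(1+y)\ge y-y^2$ and $(1+y)^{-1}\le1-y+2y^2$. Thus, given the past,
\[
\E\log(1+\hat x/2)\ge\Delta_i/4,\qquad \E(1+\hat x/2)^{-1}\le1 .
\]
The final credit has mean at most $T^\beta+T$. By the first inequality and Jensen's inequality, the expected number of checks of $i$ is at most $(4/\Delta_i)\log(1+T^{1-\beta})$. In particular, the limit on checks is reached with probability $\oT$. By the second inequality $1/W_i$ is a supermartingale, so $W_i$ falls below $\sqrt T$ with probability at most $T^{1/2-\beta}$. The fallback thus contributes $o(\log T)$. Each check costs at most $2\lambda+B\le\frac94\lambda$ for large $\lambda$. Adding the bound of Theorem~\ref{thm:upper} finishes the proof.
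\end{proof}

\section{Discussion}\label{sec:discussion}

Under an oblivious drift, the cost of switching is governed by how many times the smallest gap fits into the range of the baseline. One consequence is that adding a very bad arm can lower the exponent, because it narrows that range.

Obliviousness is needed for our upper bounds. Take $\Delta\le\frac18$ and i.i.d.\ Bernoulli arms with means $(\frac12,\frac12+\Delta)$. Compare them with an adversary who uses means $(\frac12,\frac12-\Delta)$ after a pull of arm~1, and $(\frac12+2\Delta,\frac12+\Delta)$ after a pull of arm~2. The best arm is reversed. Yet after the first round the observation laws differ only at switches, each contributing divergence $O(\Delta^2)$. An algorithm that is consistent against such reactive baselines therefore makes $\Omega(\log T/\Delta^2)$ switches. So the exponent of $\lambda$ is $0$ without drift, $1-1/n$ with oblivious drift, and $1$ with reactive drift.

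Our results take $T\to\infty$ first and $\lambda\to\infty$ second. Algorithm~\ref{alg:main} needs an enormous horizon, and its purpose is to show that Theorem~\ref{thm:lower} is sharp. Some restriction on the horizon is unavoidable, since a single switch exceeds the bound when $\log T\ll\lambda^{1/n}$. We leave two questions.

\begin{problem}
For fixed gaps, what is the optimal regret when $\lambda$ grows with $T$? In particular, is $O(\lambda^{1-1/n}\log T+\lambda\log\log T)$ attainable?
\end{problem}

\begin{problem}
What is the exact constant in front of $(1-\beta)\lambda$ in Theorem~\ref{thm:bobw}?
\end{problem}

\appendix

\section{Proofs of Lemmas~\ref{lem:ladder} and~\ref{lem:kl}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
\emph{Parameters.} Put
\[
\rho_l=\frac{(2\lambda)^{1/k}}{\psi_l},\qquad
\bar\kappa_l=\frac{m\Delta_{u_1}}{2\lambda}\,\rho_1\cdots\rho_l=\Theta(m\lambda^{l/k-1}).
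\]
The condition on $\psi$ says that $\bar\kappa_k=m\,\kl(\Delta(u),h)$. Choose thresholds in the grid with
\[
\Delta_{u_l}-3\gamma\le\theta_l-\theta_{l-1}\le\Delta_{u_l}-2\gamma\qquad(1\le l\le k).
\]
Then $\theta_k\to\Delta(u)$, and $h<\theta_k<1$ for large $\lambda$. For $l<k$, let $\kappa_l$ be $\bar\kappa_l$ rounded down to the grid. Let $\kappa_k$ be $m\,\kl(\theta_k,h)$ rounded down to the grid. The grid spacing is at most $\lambda^{-2}$, so $\kappa_l=(1+\ol)\bar\kappa_l$ for all $l$. Also, $\kappa_l\to0$ for $l<k$. Every nonempty prefix of $(\theta_l,\kappa_l)_{l\le k}$ is a probe in $\cF$.

\emph{Inequalities for one slot.} Define $w_l$ and $q_l$ by \eqref{eq:w}, with $a=i^\star$. The baseline is at most $h$, so Lemma~\ref{lem:hoeffding} gives $e^{\kappa_kr}P^a_k(s,r)\le1$. Therefore
\begin{equation}\label{eq:top}
q_k\le\alpha(L+1)\,q_{k-1}\le q_{k-1}.
\end{equation}

Fix $j\in[k]$ and put $i=u_j$ and $\xi=e^{-2m\gamma^2}$. We claim that every block satisfies
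\[
P^i_j(s,1)\ge P^a_{j-1}(s,1)-\xi .
\]
If the average baseline on the block is at most $\theta_{j-1}-\gamma$, then $P^a_{j-1}(s,1)\le\xi$. Otherwise the average mean of arm $i$ exceeds $\theta_{j-1}-\gamma+\Delta_i\ge\theta_j+\gamma$, and $P^i_j(s,1)\ge1-\xi$. This proves the claim. Taking products gives $P^i_j(s,r)\ge P^a_{j-1}(s,r)-r\xi$.

Let
\[
y_j=\sum_sw_{j-1}(s)\sum_{r=1}^LP^{u_j}_j(s,r).
\]
For the probe of order $j$ run on $u_j$, the quantity $z_Fy_j$ is the expectation of $R$, counted as zero when $u_j$ is not played. For large $\lambda$ we have $L^2\xi\le1$, so
\begin{equation}\label{eq:shift}
y_j+q_{j-1}\ge\sum_sw_{j-1}(s)\sum_{r=1}^LP^a_{j-1}(s,r).
\end{equation}
For $j=1$ we have $P^a_0\equiv1$ and $q_0=1$, which gives
\begin{equation}\label{eq:bottom}
y_1\ge L-1 .
\end{equation}
For $j\ge2$, write $\kappa=\kappa_{j-1}$ and expand $w_{j-1}$ by \eqref{eq:w}. Use $P^a_{j-1}(s,r')P^a_{j-1}(s+r',r)=P^a_{j-1}(s,r'+r)$, and keep only the terms with $p=r'+r\le L$. Then \eqref{eq:shift} gives
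\begin{align}
y_j+q_{j-1}
&\ge\alpha\sum_sw_{j-2}(s)\sum_{r'=0}^L\sum_{r=1}^Le^{\kappa r'}P^a_{j-1}(s,r'+r)\notag\\
&\ge\alpha\sum_sw_{j-2}(s)\sum_{p=0}^L\frac{e^{\kappa p}-1}{e^\kappa-1}\,P^a_{j-1}(s,p)
\ \ge\ \frac{q_{j-1}-\alpha(L+1)\,q_{j-2}}{e^\kappa-1}.\label{eq:residual}
\end{align}

\emph{Choosing the order.} Inequalities \eqref{eq:top}, \eqref{eq:bottom} and \eqref{eq:residual} are linear in the $q_l$ and $y_l$. They therefore remain true after averaging over the set of slots, and from now on $q_l$ and $y_l$ denote these averages.

Choose $j\in[k]$ to maximize $q_{j-1}$, and put $q=q_{j-1}$ and $\bar R=y_j/q$. By \eqref{eq:top}, $q\ge q_l$ for all $0\le l\le k$. In particular $q\ge1$. If $j=1$, then $\bar R\ge L-1$. If $j\ge2$, then \eqref{eq:residual} gives $\bar R\ge(1-\ol)/\kappa_{j-1}$, since $\kappa_{j-1}\to0$ and $\alpha(L+1)\to0$. In both cases $\kappa_j\bar R=\Omega(\lambda^{1/k})$.

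Let $F=(\theta_l,\kappa_l)_{l\le j}$. The normalizer $z_F$ is the same in every slot, and $\log(4/\alpha)=O(\log\lambda)$. Hence
\begin{align*}
g(F,u_j)&=z_F\big(\kappa_jy_j-q\log(2/\alpha)-q_j\log2\big)\ge(1-\ol)\,z_F\,q\,\kappa_j\bar R\ \ge\ z,\\
c(F,u_j)&\le z_F\,q\,\big(2\lambda+m\Delta_{u_j}(\bar R+1)\big).
\end{align*}
Since $m/\lambda\to0$, it follows that
\[
\pi_{u_j}\le(1+\ol)\Big(\frac{2\lambda}{\kappa_j\bar R}+\frac{m\Delta_{u_j}}{\kappa_j}\Big).
\]
If $j=1$, the second term is $(1+\ol)2\lambda/\rho_1$, and the first is smaller by a factor $O(1/\lambda)$. If $j\ge2$, the first term is at most $(1+\ol)2\lambda/\rho_j$, and the second is $O(\lambda^{1-2/k})$. As $2\lambda/\rho_j=\psi_j(2\lambda)^{1-1/k}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
Write $Y_t=\ell_{t,I_t}$, and let $p(\cdot,\cdot)$ be the transition matrix of the chain. We represent the algorithm by the conditional laws of $I_t$ given the past transcript, sampled with fresh randomness. Set $I_0=i^\star$. Add to the transcript an \emph{apparent state} $Z_t$. Under $Q_i$ let $Z_t=X_t$. Under $P$ let
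\[
Z_t=\begin{cases}X_t\oplus i,&I_t=i,\\X_t,&I_t\ne i.\end{cases}
\]
By data processing, $D_i$ is at most the divergence between the two laws of $(I_t,Z_t,Y_t)_{t\le T}$. We expand this divergence by the chain rule, revealing $I_t$, $Z_t$ and $Y_t$ in that order.

The action $I_t$ has the same conditional law on both sides and contributes nothing. Under $Q_i$, the conditional law of $Z_t$ is $p(Z_{t-1},\cdot)$. The conditional law of $Y_t$ is Bernoulli, with mean $v(Z_t)-\epsilon$ if $I_t=i$ and mean $v(Z_t)+\Delta_{I_t}$ otherwise. On the $P$ side, convexity of the divergence allows us to condition on more. We also condition on $X_0,\dots,X_{t-1}$ when revealing $Z_t$, and on $X_0,\dots,X_t$ when revealing $Y_t$.

The observation $Y_t$ then contributes $e_i(X_t)$ if $I_t=i$, and zero otherwise. For $Z_t$, note that $X_t$ still has law $p(X_{t-1},\cdot)$ under our conditioning, because $I_t$ depends only on the past transcript. There are three cases.
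\begin{itemize}
\item If neither $I_{t-1}$ nor $I_t$ equals $i$, the two conditional laws coincide.
\item If exactly one of them equals $i$, the contribution is at most the cross-entropy $\E[-\log p(Z_{t-1},Z_t)]$, which is at most $\Lambda$. This case occurs at most $\cS_T+1$ times.
\item If both equal $i$, put $x=X_{t-1}$. Unless the chain refreshes, $Z_t=Z_{t-1}=x\oplus i$, and $p(Z_{t-1},Z_t)\ge1-\nu(x\oplus i)$. The cross-entropy is thus at most $-\log(1-\nu(x\oplus i))+\Lambda\nu(x)$. We charge it to round $t-1$, in which arm $i$ was played.
\end{itemize}
Summing these contributions over $t$ proves the lemma.
\end{proof}

\end{document}
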